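# SHARPNESS-AWARE EQUILIBRIA OF ZERO-SUM GAMES: A TIGHT THRESHOLD FOR TRACTABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sharpness-aware minimax training, each player minimizes its worst loss over a ball around its own parameters. We determine, up to absolute constants, how accurately the resulting game can be solved at a fixed radius $r$. Let the objective be $\mu$-strongly convex–concave, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, and put $\Lambda=\min\{Lr^2,M^2r^4/\mu\}$. Two ordinary saddle-point solves and one sharpness-aware best response per player give regret at most $9\Lambda$. Regret $c\Lambda$ requires exponentially many queries in the dimension, even for randomized algorithms given all derivatives and exact best responses. This holds at every radius and every condition number $L/\mu\ge3$. With derivatives alone, no subexponential algorithm improves by more than a constant factor on the guarantee obtained by ignoring sharpness. The cause is a universality phenomenon: any smooth fixed-point problem is encoded exactly by the sharpness-aware equilibria of a nearly quadratic zero-sum game. For explicitly given objectives, the problem is trivial in degree two and PPAD-hard in degree three.

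## 1 INTRODUCTION

Sharpness-Aware Minimization (SAM) replaces a loss by its maximum over a small ball in parameter space, in order to favor flat solutions (Foret et al., 2021). This replacement preserves convexity, so a convex learning problem remains a convex problem. The counterpart of convexity for two players is convexity–concavity, under which zero-sum games are solved efficiently by gradient methods (Korpelevich, 1976).

Anonymous (2027) brings SAM to nested optimization. Its method for games, SAMO, is used to train generative adversarial networks in which each player guards against perturbations of its own parameters. The accompanying theorem bounds the gradient of the *unperturbed* problem, with an error that vanishes only when the radii do. This leaves the basic question open: *at a fixed radius, can one compute a point at which both players have minimized their sharpness-aware losses?* We answer it for the most favorable class of games. The obstacle we find comes from the interaction of the players, and remains when single-level SAM is solved exactly and for free.

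**Contributions.**

I. We identify the accuracy $\Lambda=\min\{Lr^2,M^2r^4/\mu\}$ at which sharpness-aware games become intractable. A two-stage algorithm attains $9\Lambda$ (Theorem 3.1), while $c\Lambda$ needs $e^{\Omega(d)}$ queries (Theorem 3.2). The constants do not depend on the dimension or on any other parameter.

II. We show that, among methods using only derivatives, solving the unperturbed game is worst-case optimal up to a constant in every regime (Corollary 3.3).

III. We prove that sharpness-aware zero-sum games simulate arbitrary smooth fixed-point problems (Theorem 4.1), and that cubic ones simulate arbitrary general-sum bimatrix games (Theorem 4.2). One sharpness-aware player suffices.

## 2 SHARPNESS-AWARE MINIMAX GAMES

Let $f:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ be twice continuously differentiable, and write $w=(x,y)$. Fix radii $\rho,\eta\ge0$ with $r:=\max\{\rho,\eta\}>0$. The players choose $x$ and $y$ to minimize, respectively,

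$$U(x,y):=\max_{\|\epsilon\|\le\rho}f(x+\epsilon,y),\qquad V(x,y):=\max_{\|\nu\|\le\eta}\{-f(x,y+\nu)\}.\tag{1}$$

The *regret* of a pair is

$$\operatorname{Reg}(x,y):=\max\Big\{U(x,y)-\inf_{x'}U(x',y),\ V(x,y)-\inf_{y'}V(x,y')\Big\}.$$

A pair with zero regret is a *sharpness-aware equilibrium*.

Game (1) is the zero-sum case of Eq. (24) of Anonymous (2027). It differs from Eq. (16) of that paper, where $\nu$ is maximized jointly with $y$. There $\nu$ is absorbed into $y$, and the maximizing player's sharpness is not penalized.

**Assumption 2.1.** *The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, where $\mu>0$.*

**Assumption 2.2.** *The gradient $\nabla f$ is $L$-Lipschitz and the Hessian $\nabla^2f$ is $M$-Lipschitz, where $M\in(0,\infty]$.*

We write $\mathcal F(L,\mu,M)$ for this class. Taking $M=\infty$ drops the condition on the Hessian. Every member satisfies the hypotheses of the convergence theorem for SAMO. Both losses in (1) are strongly convex in the player's own variable, so the *best responses*

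$$\hat x(y):=\arg\min_xU(x,y),\qquad \hat y(x):=\arg\min_yV(x,y)$$

are unique. Computing either is a single-level SAM problem.

### 2.1 Tilt Reformulation

Define the *tilt*

$$T(x,y):=\big(\nabla_xf(\hat x(y),y),\ \nabla_yf(x,\hat y(x))\big).\tag{2}$$

**Lemma 2.3.** *A point $w$ is a sharpness-aware equilibrium if and only if $\nabla f(w)=T(w)$. Such a point exists.*

**Lemma 2.4.** *For all $x,y$, we have $\|\nabla_xf(\hat x(y),y)\|\le\frac23M\rho^2$ and $\|\nabla_yf(x,\hat y(x))\|\le\frac23M\eta^2$.*

The proofs are in Appendix C. An equilibrium is therefore the saddle point of $f$ minus a small, unknown linear function. Lemma 2.4 needs no eigenvalue gap and does not involve the condition number. Our algorithm estimates the linear function in two stages.

#### 2.1.1 Stage I: The Unperturbed Game

Find $w_0=(x_0,y_0)$ with

$$\|\nabla f(w_0)\|\le\xi:=\min\{Mr^2,\mu r\}.\tag{3}$$

#### 2.1.2 Stage II: The Tilted Game

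Compute $\hat x(y_0)$ and $\hat y(x_0)$, and hence $T(w_0)$. Then find $w_1$ with

$$\|\nabla f(w_1)-T(w_0)\|\le\xi':=M^2r^3/\mu.\tag{4}$$

#### 2.1.3 Algorithm

**Algorithm 1** Tilted Saddle-Point Method

1. **Stage I:** Run extragradient on $f$ from the origin until (3) holds.
2. **If** $Mr\ge\mu/4$, **return** $w_0$.
3. **Stage II:** Run extragradient on $f(w)-\langle T(w_0),w\rangle$ from $w_0$ until (4) holds.
4. **Return** $w_1$.

## 3 THEORETICAL GUARANTEES

We allow two kinds of queries. A *derivative query* returns $f$ and all its existing derivatives at a point. A *response query* returns $\hat x(y)$ or $\hat y(x)$ exactly. Computation between queries is unrestricted. Set

$$\Lambda:=\min\Big\{Lr^2,\ \frac{M^2r^4}{\mu}\Big\},\qquad \Lambda_0:=\min\Big\{Lr^2,\ Mr^3+\frac{M^2r^4}{\mu}\Big\}.$$

**Theorem 3.1.** *For every $f\in\mathcal F(L,\mu,M)$, Algorithm 1 returns a point of regret at most $9\Lambda$. It uses at most two response queries and*

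$$\mathcal O\Big(\frac L\mu\log\Big(2+\frac L\mu+\frac{\|\nabla f(0)\|}{\xi}+\frac{\mu}{Mr}\Big)\Big)$$

*gradients. The Stage I point satisfies $\operatorname{Reg}(w_0)\le2\Lambda_0$.*

The proof is in Appendix D.1. Our main result is that any further progress, beyond a constant factor, has exponential cost.

**Theorem 3.2.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $L\ge3\mu>0$, $M\in(0,\infty]$, $\max\{\rho,\eta\}>0$ and $d\ge d_0$. There is a distribution over $C^\infty$ games in $\mathcal F(L,\mu,M)$ with $d_1+d_2\le d$ on which every randomized algorithm making at most $e^{cd}$ derivative and response queries satisfies*

$$\mathbb P\big[\operatorname{Reg}(\text{output})\le c\Lambda\big]\le e^{-cd}.$$

The proof is in Appendix D.2. The theorem applies to arbitrarily small radii and to condition number 3, and it allows one radius to be zero. Since best responses are supplied, it does not rest on the difficulty of the maximizations in (1).

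**Corollary 3.3.** *If only derivative queries are allowed, Theorem 3.2 holds with $\Lambda_0$ in place of $\Lambda$. Hence Stage I, which never evaluates a sharpness-aware loss, has the best worst-case regret, up to an absolute constant, among derivative-based methods with subexponentially many queries.*

The proof is in Appendix D.3. The optimal orders of regret are as follows.

| Regime | Derivative queries | Derivative and response queries |
|---|---|---|
| $\mu\le M^2r^2/L$ | $Lr^2$ | $Lr^2$ |
| $M^2r^2/L\le\mu\le Mr$ | $M^2r^4/\mu$ | $M^2r^4/\mu$ |
| $\mu\ge Mr$ | $Mr^3$ | $M^2r^4/\mu$ |

The first row covers nearly flat directions, as in overparameterized models. It also covers $M=\infty$, the setting in which SAMO was analyzed. Every saddle point of a smooth convex–concave game has regret at most $Lr^2/2$, which is the largest value its sharpness can take. In the first row, a constant fraction of that entire amount is out of reach.

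## 4 UNIVERSALITY OF SHARPNESS-AWARE GAMES

Call $F:\mathbb R^n\to\mathbb R^n$ *$B$-admissible* if it is $C^\infty$, satisfies $\|F\|\le1$, and has first three derivatives bounded in norm by $B$. We encode its fixed points in a game with $x=(u,v)\in\mathbb R^n\times\mathbb R^{n+1}$ and $y\in\mathbb R^n$.

Fix smooth radial cutoffs $\chi,\vartheta$ with values in $[0,1]$. Let $\chi$ be 1 on the ball of radius 3 and 0 outside radius 4. Let $\vartheta$ be 0 on the ball of radius $1/4$ and 1 outside radius $1/2$. For $v=(v_0,\bar v)\in\mathbb R\times\mathbb R^n$, put

$$\sigma(a)=\chi(a)a,\qquad \zeta(v)=\frac{2v_0\bar v}{\|v\|^2},\qquad Z(v)=\vartheta(v)\zeta(v),\qquad G(v)=\vartheta(v)F(\zeta(v)),$$

with $Z(0)=G(0)=0$. The map $\zeta$ is even and sends each sphere about the origin onto the closed unit ball. Define

$$\begin{aligned}f_F(x,y)={}&\tfrac12\|u+y\|^2-\|y\|^2+\|v\|^2-\tau\langle\sigma(u+y),G(v)\rangle+\tfrac{\tau^2}2\|G(v)\|^2\\&+B^2\big(2\tau\langle\sigma(2y),Z(v)\rangle-\tau^2\|Z(v)\|^2\big).\end{aligned}\tag{5}$$

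Let $W(y)$ be the projection of $\sigma(2y)/\tau$ onto the unit ball.

**Theorem 4.1.** *For every $B\ge1$ there are $\tau_0,C>0$, independent of $n$, such that the following holds for every $B$-admissible $F$ and $0<\tau\le\tau_0$. The game $f_F$ belongs to $\mathcal F(9/4,3/4,C\tau)$, and its saddle point is the origin. For $\rho=1$ and any $\eta\ge0$:*

I. *For every $y$, we have $\hat x(y)=\big(\tau F(W(y))-y,\ 0\big)$.*

II. *The sharpness-aware equilibria are exactly the points $u=y=\tau z/2$, $v=0$ with $F(z)=z$.*

III. *If $\alpha\in[0,1]$ and $\operatorname{Reg}(x,y)\le\frac38\alpha^2\tau^2$, then $\|F(W(y))-W(y)\|\le2\alpha$.*

The proof is in Appendix E.1, and other radii follow by rescaling. In the quadratic part of (5), all directions of $v$ are equally sharp. The opponent's strategy breaks this tie, so the worst perturbation points in a direction that records $W(y)$. The objective stores $F$ along these directions, and the player responds to the stored value. Near the saddle point the objective is exactly quadratic and contains no information about $F$.

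### 4.1 Polynomial Games

For a quadratic convex–concave objective, each player's loss is symmetric about a saddle point, which is therefore an exact sharpness-aware equilibrium. One more degree makes the problem hard. In the next theorem, strategies and deviations are restricted to $\|x\|\le2$ and $\|y\|\le1$, while perturbations may leave these balls.

**Theorem 4.2.** *There is a constant $k$ such that, for all fixed rational $\rho\in(0,\frac12]$ and $\eta\in[0,\frac12]$, the following problem is PPAD-hard. Given the coefficients of a cubic polynomial in $d$ variables that satisfies Assumptions 2.1 and 2.2 on $\{\|w\|\le3\}$ with $(L,\mu,M)=(9/4,3/4,1)$, find a point of regret at most $\rho^4d^{-k}$.*

The proof is in Appendix E.2. The polynomial produced by the reduction does not depend on the radii.

All these lower bounds are worst-case statements about optimization. They do not exclude benefits of sharpness-aware training on particular models, and they make no claim about generalization.

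# APPENDIX

Appendix A gives notation and related work. Appendix B contains auxiliary lemmas, including the hard fixed-point problem. Appendices C, D and E prove the results of Sections 2, 3 and 4. Appendix E does not depend on Appendix D.

## A NOTATION AND RELATED WORK

### A.1 Notation

Vectors carry the Euclidean norm, and derivatives carry the induced operator norm. The closed ball is $\mathbb B(z,R)$, the probability simplex is $\Delta$, and $\Pi$ denotes Euclidean projection. The letters $c,C$ denote positive constants that may change between occurrences and never depend on the dimension. Radial functions have fixed one-dimensional profiles. By the product and chain rules, the derivative bounds below are therefore dimension-free.

### A.2 Related Work

**Sharpness-Aware Minimization.** At a fixed radius, SAM iterates can oscillate or stay away from stationarity (Bartlett et al., 2023; Si & Yun, 2023; Adly & Le, 2026). Schliserman et al. (2025) bound the exact sharpness-aware loss of convex problems and show that one-step SAM can miss flat minima. These results concern particular single-level algorithms. Ours apply to all algorithms for the two-player problem.

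**Robust Games.** Aghassi & Bertsimas (2006) introduced equilibria under payoff uncertainty. The closest hardness result is that of McMahan et al. (2024), who show that reward uncertainty makes zero-sum matrix games PPAD-hard by writing a general-sum game into the uncertainty sets. The observation that robustness can destroy zero-sum structure is thus not ours. In (1), however, the uncertainty set is a Euclidean ball of arbitrarily small radius around the player's own strategy and carries no information. We also obtain unconditional lower bounds and a matching algorithm. The fact that a robust minimizer is surrounded by its worst perturbations, used in Lemma 2.4, is familiar from Bertsimas et al. (2010).

**Hardness of Minimax Optimization.** Nonconvex–nonconcave problems are PPAD-hard and need exponentially many queries (Daskalakis et al., 2021; Bernasconi & Castiglioni, 2026; Bernasconi et al., 2026). Team zero-sum games are PPAD-hard as well (Anagnostides et al., 2026). Our objectives are strongly convex–concave, and their ordinary saddle points are found at a linear rate.

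**Fixed Points.** Lemma B.2 adapts the tube construction of Hirsch et al. (1989), whose Euclidean version is due to Rubinstein (2016). Those maps are only Lipschitz, and the smooth maps of Bernasconi et al. (2026) have derivative bounds that grow with the dimension. A tight threshold needs dimension-free third derivatives, so we give a full construction. Revealing random directions a few at a time is a standard lower-bound argument (e.g., Carmon et al., 2020). Having one player copy the other comes from imitation games (McLennan & Tourky, 2010).

## B ADDITIONAL PRELIMINARIES

### B.1 Auxiliary Lemmas

For $f\in\mathcal F(L,\mu,M)$, the operator $(\nabla_xf,-\nabla_yf)$ is $\mu$-strongly monotone and $L$-Lipschitz. Hence $\nabla f$ is a homeomorphism of $\mathbb R^{d_1+d_2}$, and

$$\|\nabla f(w)-\nabla f(w')\|\ge\mu\|w-w'\|.\tag{6}$$

Extragradient halves the distance to the saddle point in $\mathcal O(L/\mu)$ steps (Mokhtari et al., 2020). We also use the standard bound $\mathbb P[|\langle z,\theta\rangle|>t\|z\|]\le2e^{-nt^2/2}$ for fixed $z$ and $\theta$ uniform on the unit sphere of $\mathbb R^n$.

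**Lemma B.1.** *Let $g(x)-\frac12x^\top Qx$ be convex with $Q\succ0$, and let $\varphi(x)=\max_{\|\epsilon\|\le\rho}g(x+\epsilon)$.*

I. *On any nonempty closed convex set, $\varphi$ has a unique minimizer $\hat x$, and $\varphi(x)\ge\varphi(\hat x)+\frac12(x-\hat x)^\top Q(x-\hat x)$ on that set.*

II. *If $g$ and the set are invariant under $(u,v)\mapsto(u,-v)$, then $\hat x$ has $v=0$.*

III. *Let $\phi$ be any convex function. Suppose that on $\mathbb B(a_0,R)$ we have $|\phi-\psi|\le E$ and $\psi(a)\ge\psi(a_0)+\frac m2\|a-a_0\|^2$, where $2\sqrt{E/m}<R$. Then every minimizer of $\phi$ is within $2\sqrt{E/m}$ of $a_0$.*

*Proof.* Each function $g(x+\epsilon)-\frac12x^\top Qx$ is convex, so their maximum is convex. This gives I, and II follows from uniqueness. For III, on a sphere about $a_0$ of radius $t\in(2\sqrt{E/m},R]$ we have $\phi\ge\phi(a_0)-2E+mt^2/2>\phi(a_0)$. By convexity, $\phi>\phi(a_0)$ outside that sphere too. □

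### B.2 A Smooth Fixed-Point Problem

A *$\delta$-local query* at $z$ returns the restriction of $F$ to $\mathbb B(z,\delta)$.

**Lemma B.2.** *There are absolute constants $B\ge1$ and $c,\delta\in(0,1)$ such that, for all large $n$, there is a random $B$-admissible map $F$ on $\mathbb R^n$, vanishing outside the unit ball, with the following property. Any randomized algorithm making at most $e^{cn}$ $\delta$-local queries outputs a point with $\|F(z)-z\|\le\delta$ with probability at most $e^{-cn}$.*

*Proof.* **The curve.** Fix a smooth $b:\mathbb R\to[0,1]$ that is positive exactly on $(-2,2)$ and has $b'>0$ on $(-2,0)$. Put $\beta=\frac1{16}\min_{|t|\le1/2}b(t)$. Fix a smooth nondecreasing $\psi$ that equals $t$ for $t\le2$ and is constant for $t\ge3$.

Let $J=\lfloor e^{cn}\rfloor$ and $N=2J+8$. Let $\mathbf e$ be the first basis vector, and draw $\theta_3,\dots,\theta_{N+1}$ independently and uniformly from the unit sphere of $\mathbf e^\perp$. Define

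$$\gamma(t)=\psi(t)\mathbf e+\sum_{i=3}^{N+1}b(t-i)\theta_i,\qquad t\in[-2,N].$$

At most four terms of the sum are nonzero at any $t$. Thus $\gamma$ and each of its derivatives are bounded by absolute constants. Fix an absolute $R\ge1+\sup\|\gamma\|+\sup\|\gamma'\|$. Note that $\gamma(t)=t\mathbf e$ for $t\le1$.

Let $\mathcal E$ be the event that $|\langle\theta_i,\theta_j\rangle|\le\beta$ for all $i\ne j$. Off $\mathcal E$, set $F=0$. On $\mathcal E$, there is an absolute $c_0>0$ such that

$$\|\gamma(s)-\gamma(t)\|\ge c_0\min\{|s-t|,1\},\tag{7}$$

$$\|(1-\omega)\gamma(t)+\omega\gamma'(t)\|\ge c_0\qquad(t\ge1,\ \omega\in[0,1]).\tag{8}$$

To prove (7), take $t<s$. If $s\le2$, use the $\mathbf e$-coordinate. Otherwise let $i$ be the integer in $(s+\frac12,s+\frac32]$, so that $3\le i\le N+1$. The coefficient of $\theta_i$ in $\gamma(s)-\gamma(t)$ is at least $c\min\{s-t,\frac14\}$, because $b$ is nondecreasing on $(-\infty,0]$ and $b'\ge c$ on $[-\frac74,-\frac12]$. At most eight of the $\theta_j$ occur in the difference, and their Gram matrix is at least $(1-7\beta)I\succeq I/2$. This proves (7), and hence $\|\gamma'\|\ge c_0$.

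The vector in (8) has $\mathbf e$-coordinate at least $1-\omega$ and norm at least $\|\gamma'\|-R(1-\omega)$. This proves (8) after decreasing $c_0$.

**The map.** Fix a sufficiently small absolute $h\le\min\{\beta,c_0/20\}$, and let $D(z)$ be the distance from $z$ to the curve. Suppose $D(z)<5h$. By (7), the parameters $t$ with $\|z-\gamma(t)\|\le5h$ span an interval of length at most $10h/c_0$. On that interval,

$$\frac{d^2}{dt^2}\,\tfrac12\|z-\gamma(t)\|^2=\|\gamma'\|^2-\langle z-\gamma,\gamma''\rangle\ge c_0^2-Ch\ge c_0^2/2.$$

So the nearest parameter $t(z)$ is unique, and therefore continuous. When $t(z)$ is interior, it solves $\langle z-\gamma(t),\gamma'(t)\rangle=0$. By the displayed bound and implicit differentiation, $t(z)$ is then smooth, with each derivative bounded by an absolute constant.

Choose smooth functions with absolute derivative bounds as follows:

- $q\in[0,1]$ is 0 outside $(-1,N-1)$ and 1 on $[-\frac12,N-2]$;
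- $\omega\in[0,1]$ is 1 on $[0,2h]$ and 0 on $[3h,\infty)$;
- $a\in[-1,1]$ is 1 on $[0,h]$ and $-1$ on $[2h,\infty)$.

Writing $t=t(z)$ and $D=D(z)$, set

$$F(z)=q(t)\,\omega(D)\,\big(\gamma(t)+a(D)\gamma'(t)\big)\quad\text{if }D<4h,\qquad F(z)=0\quad\text{otherwise}.\tag{9}$$

Both $\omega$ and $a$ are smooth functions of $D^2$, and $q$ vanishes near the endpoints. Hence $F$ is smooth, with absolute bounds on its first three derivatives. Its support and range lie in $\mathbb B(0,R)$.

**Approximate fixed points.** We claim that

$$\|F(z)-z\|\ge h\quad\text{unless}\quad D(z)<3h\ \text{ and }\ t(z)>N-2.\tag{10}$$

If $D\ge3h$, then $F(z)=0$ and $\|z\|\ge D$, since $\gamma(0)=0$. If $D<3h$ and $t\le-1$, then $F(z)=0$ and $\|z\|\ge1-3h$. In the remaining cases write $z=\gamma(t)+z_\perp$, where $z_\perp\perp\gamma'(t)$ and $\|z_\perp\|=D<3h$.

- If $-1<t\le1$, then $F(z)-z=[q\omega(t+a)-t]\mathbf e-z_\perp$. Its norm is at least $D$. If $D<h$, the bracket equals $q-(1-q)t\ge\frac12$.
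- If $1<t\le N-2$ and $D\le2h$, then $F(z)-z=a\gamma'-z_\perp$. Its norm is at least $D$, and at least $c_0$ if $D<h$.
- If $1<t\le N-2$ and $D>2h$, then $F(z)-z=-[(1-\omega)\gamma+\omega\gamma']-z_\perp$. By (8), its norm is at least $c_0-3h$.

This proves (10).

**Queries.** For an integer $k\ge3$, call $z$ *$k$-blind* if $\|z\|>R$ or $|\langle z,\theta_j\rangle|\le\beta$ for all $j>k$. On $\mathcal E$, if $z$ is $k$-blind and $\|z-\gamma(t)\|\le5h$, then $t\le k+\frac12$. Indeed, $\|z\|\le R$, and otherwise an integer $i>k$ nearest to $t$ would give

$$\langle z,\theta_i\rangle\ge16\beta-3\beta-5h>\beta.$$

Consequently, on $\mathbb B(z,h)$ formula (9) is unchanged when the curve is truncated to $[-2,k+1]$. The truncated curve depends only on the $\theta_j$ with $j\le k+2$.

Put $k_\ell=2\ell+1$. Consider a simulated run in which the $\ell$-th $h$-local query is answered from the curve truncated at $k_\ell+1$. If the vectors defining that curve violate the condition in $\mathcal E$, answer with the zero map. Regard the output as query $J+1$.

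In this run, the $\ell$-th query is independent of all $\theta_j$ with $j>k_\ell$. By a union bound, except with probability $4N^2e^{-(n-1)\beta^2/(2R^2)}$, the event $\mathcal E$ holds and the $\ell$-th query is $k_\ell$-blind for every $\ell$. This probability is at most $e^{-cn}$ for small $c$ and large $n$. Outside the exceptional event, the simulated and true runs agree by induction. Since $k_{J+1}+\frac12\le N-2$, the output satisfies $\|F(z)-z\|\ge h$ by (10).

Finally, replace $F(z)$ by $F(Rz)/R$ and take $\delta=h/(2R)$. □

## C PROOFS OMITTED FROM SECTION 2

### C.1 Proof of Lemma 2.3

*Proof.* The maps $\nabla_xf(\cdot,y)$ and $\nabla_yf(x,\cdot)$ are injective. So $\nabla f(w)=T(w)$ holds exactly when $x=\hat x(y)$ and $y=\hat y(x)$.

By Danskin's theorem, zero lies in the convex hull of the gradients of $f(\cdot,y)$ over $\mathbb B(\hat x(y),\rho)$, and likewise for the other player. Hence $\|T\|\le\sqrt2Lr$. The best responses are continuous by parts I and III of Lemma B.1. Brouwer's theorem applied to $T\circ(\nabla f)^{-1}$ on $\mathbb B(0,\sqrt2Lr)$ gives an equilibrium. □

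### C.2 Proof of Lemma 2.4

*Proof.* By symmetry it suffices to treat $x$, and we may assume $\rho>0$ and $M<\infty$. Write $g=f(\cdot,y)$, $\hat x=\hat x(y)$, $p=\nabla g(\hat x)$ and $H=\nabla^2g(\hat x)$.

By strict convexity, every worst perturbation $\epsilon_i$ has norm $\rho$ and satisfies $\nabla g(\hat x+\epsilon_i)=\lambda_i\epsilon_i$ with $\lambda_i>0$. By Danskin's theorem, a finite convex combination of these gradients vanishes. Reweighting by the $\lambda_i$ gives a probability vector $(q_i)$ with $\sum_iq_i\epsilon_i=0$.

Let $S=U(\hat x,y)-g(\hat x)$. Taylor's theorem and the trapezoid rule give

$$\lambda_i\epsilon_i=p+H\epsilon_i+a_i,\qquad S=\tfrac12\langle p+\lambda_i\epsilon_i,\epsilon_i\rangle+b_i,$$

where $\|a_i\|\le M\rho^2/2$ and $|b_i|\le M\rho^3/12$. The second identity says $\lambda_i\rho^2=2S-\langle p,\epsilon_i\rangle-2b_i$. Substitute it into the first and average with weights $q_i$. The terms containing $H$ and $S$ vanish, leaving

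$$p+\rho^{-2}\sum_iq_i\langle p,\epsilon_i\rangle\epsilon_i=-\sum_iq_i\big(a_i+2\rho^{-2}b_i\epsilon_i\big).$$

Taking the inner product with $p$ yields $\|p\|^2\le\|p\|(M\rho^2/2+M\rho^2/6)$. □

The argument uses $g$ only near $\mathbb B(\hat x,\rho)$. It therefore also applies to a constrained best response in the interior of the strategy set.

## D PROOFS OMITTED FROM SECTION 3

### D.1 Proof of Theorem 3.1

*Proof.* We bound the regret of the first player. The second is symmetric, and the gradient count follows from the rate of extragradient.

**Stage I.** Let $g=f(\cdot,y_0)$, so $\|\nabla g(x_0)\|\le\xi$. We have $U(x_0,y_0)\le g(x_0)+\xi r+Lr^2/2$ and $\inf U(\cdot,y_0)\ge\inf g\ge g(x_0)-\xi^2/(2\mu)$. Since $\xi\le\mu r$, the regret is at most $2Lr^2$.

For a second bound, assume $M<\infty$. Let $\lambda$ be the top eigenvalue of $\nabla^2g(x_0)$, with eigenvector $\epsilon$ of norm $\rho$. Then

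$$U(x_0,y_0)\le g(x_0)+\xi r+\lambda\rho^2/2+Mr^3/6.$$

For any $x$, with $t=\|x-x_0\|$,

$$U(x,y_0)\ge\frac{g(x+\epsilon)+g(x-\epsilon)}2\ge g(x_0)-\xi t+\frac{\mu t^2}2+\frac{\lambda\rho^2}2-\frac{Mr^2t}2-\frac{Mr^3}6.$$

Subtract, maximize over $t$, and use $\xi\le Mr^2$. The regret is at most $\frac43Mr^3+\frac98M^2r^4/\mu$.

Together, the two bounds give $\operatorname{Reg}(w_0)\le2\Lambda_0$. If $Mr\ge\mu/4$, then $Mr^3\le4M^2r^4/\mu$, and they give $\operatorname{Reg}(w_0)\le7\Lambda$.

**Stage II.** Now $Mr<\mu/4$. Thus $\xi=Mr^2$, $\Lambda=\xi^2/\mu$ and $\xi'=\Lambda/r\le\xi/4$. Write $\hat x=\hat x(y_0)$ and $w_1=(x_1,y_1)$. By (6), strong convexity and Lemma 2.4,

$$\|w_1-w_0\|\le\Big(1+\tfrac{2\sqrt2}3+\tfrac14\Big)\frac\xi\mu,\qquad\|\hat x-x_0\|\le\frac{5\xi}{3\mu}.$$

Hence $\|w_1-(\hat x,y_0)\|\le4\xi/\mu$. Define

$$g_0(a)=f(\hat x+a,y_0)-f(\hat x,y_0),\qquad g_1(a)=f(x_1+a,y_1)-f(x_1,y_1).$$

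By (4), their gradients at zero differ by at most $\xi'$. Their Hessians differ everywhere by at most $m:=4M\xi/\mu=4\Lambda/r^2\le\mu/4$. Therefore

$$|g_1(a)-g_0(a)|\le\xi'\|a\|+\tfrac m2\|a\|^2.$$

Let $\varphi_j(a)=\max_{\|\epsilon\|\le\rho}g_j(a+\epsilon)$. The function $\varphi_0$ is minimized at zero. For $\|a\|=t$, Lemma B.1 gives

$$\begin{aligned}\varphi_1(0)-\varphi_1(a)&\le\xi'(2r+t)+\tfrac m2\big(r^2+(r+t)^2\big)-\tfrac\mu2t^2\\&\le8\Lambda+\xi't-\tfrac\mu4t^2\ \le\ 8\Lambda+\xi'^2/\mu\ \le\ 9\Lambda.\end{aligned}$$

The supremum of the left side is the first player's regret at $w_1$. □

### D.2 Proof of Theorem 3.2

Theorem 4.1 places a fixed-point problem at a length scale below the radius. When $\mu$ is small, we need a second construction that works at a scale much larger than the radius.

**Lemma D.1.** *Let $B,\delta$ be as in Lemma B.2. There are absolute constants $C_1,c_1,\rho_0>0$ with the following property. For $0<\rho\le\rho_0$ and $0\le\eta\le\rho$, one can associate to each $B$-admissible $F$ vanishing outside the unit ball a $C^\infty$ game in $\mathcal F(C_1,\rho^2,C_1)$ with $2n+1$ variables, such that:*

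I. *each derivative or response query can be answered with one $\delta$-local query to $F$;*

II. *$\operatorname{Reg}(x,y)\le c_1\rho^2$ implies $\|F(y)-y\|\le\delta$.*

*Proof.* **Construction.** Let $\Theta(a)=\theta(\|a\|)$, where $\theta$ is smooth and convex, vanishes on $[0,2]$, and has $\theta''=6$ on $[\frac52,\infty)$. Then $\Theta$ is convex with bounded second and third derivatives. For $\|a\|\ge3$ we have $\theta'(\|a\|)\ge\|a\|$, so $\nabla^2\Theta(a)\succeq I$ and $\langle\nabla\Theta(a),a\rangle\ge\|a\|^2$.

Let $x=(u,v)\in\mathbb R^n\times\mathbb R$ and $y\in\mathbb R^n$. With $\chi$ as in Section 4 and $K=\max\{16B,1024/\delta^2\}$, put

$$A(u,y)=\|u\|^2-4\langle u,F(y)\rangle-K\chi(y)\|y\|^2,\qquad Q(x,y)=v^2\chi(x)A(u,y),$$

$$f(x,y)=\rho^2\big(\tfrac12\|u\|^2+\langle u,y\rangle-\tfrac12\|y\|^2\big)+\lambda v^2+Q(x,y)+\lambda\Theta(x)-\lambda\Theta(y).$$

Choose an absolute $\lambda\ge1$ so large that, for every $B$-admissible $F$,

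$$|A|+\|\nabla_uA\|^2\le\lambda/2\ \text{ when }\|u\|\le4,\qquad\|\nabla^2Q\|+16K\le\lambda\ \text{ everywhere}.$$

The second and third derivatives of $f$ are bounded by an absolute $C_1$. We claim that

$$\nabla^2_{xx}f\succeq\operatorname{diag}(\rho^2I,\lambda),\qquad-\nabla^2_{yy}f\succeq\big(\rho^2+Kv^2\chi(x)\big)I.\tag{11}$$

For $\|x\|<3$, the second derivative of $v^2(\lambda+A)$ in direction $(\dot u,\dot v)$ is

$$2(\lambda+A)\dot v^2+4v\dot v\langle\nabla_uA,\dot u\rangle+2v^2\|\dot u\|^2\ge2\big(\lambda+A-\|\nabla_uA\|^2\big)\dot v^2\ge\lambda\dot v^2.$$

For $\|x\|\ge3$, the term $\lambda\nabla^2\Theta(x)$ dominates $\nabla^2_{xx}Q$. For $\|y\|<3$, we have $-\nabla^2_{yy}Q\succeq(2K-16B)v^2\chi(x)I$. For $\|y\|\ge3$, we have $\lambda-\|\nabla^2Q\|\ge16K\ge Kv^2\chi(x)$. This proves (11).

**To establish part I.** The derivatives at $(x,y)$ and the entire function $f(\cdot,y)$ depend on $F$ only near $y$. This handles derivative queries and $\hat x(y)$.

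For $\hat y(x)$, let $y^\circ$ be the best response in the game with $F=0$, which is known without queries. The losses $V(x,\cdot)$ of the two games differ by at most $16v^2\chi(x)$. By (11) and Lemma B.1,

$$\|\hat y(x)-y^\circ\|\le8/\sqrt K\le\delta/4.$$

So $\hat y(x)$ is the minimizer of $V(x,\cdot)$ on $\mathbb B(y^\circ,\delta/2)$. If $\rho_0\le\delta/2$, one local query at $y^\circ$ determines $V(x,\cdot)$ on that ball.

**To establish part II.** Let $\alpha=\delta/100$ and $c_1=\alpha^2/2$. By evenness, $\hat x(y)=(\hat u,0)$. Write $\hat y=\hat y(x)$. By (11) and Lemma B.1,

$$\|u-\hat u\|\le\alpha,\qquad\lambda v^2\le\alpha^2\rho^2,\qquad\|y-\hat y\|\le\alpha.\tag{12}$$

We first bound $u$ and $y$. Lemma 2.4 and $\|\nabla_yQ\|\le Cv^2\le C\rho^2$ show that both

$$\rho^2(\hat u+y)+\lambda\nabla\Theta(\hat u)\qquad\text{and}\qquad\rho^2(\hat y-u)+\lambda\nabla\Theta(\hat y)$$

have norm at most $C\rho^2$. Take inner products with $\hat u$ and $\hat y$, respectively. For $X=\max\{\|u\|,\|y\|\}$, this gives $X\le\alpha+\max\{3,\rho^2(X+C)\}$. Hence $X\le4$ when $\rho_0$ is small.

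Put $u^\circ=(4F(y)-y)/3$. Since $\|y\|\le4$ and $F$ vanishes outside the unit ball, $\|u^\circ\|\le\frac53$. Let $\|u'-u^\circ\|\le\frac16$ and $\rho_0\le\frac18$. All perturbations of $(u',0)$ then lie where $\Theta=0$ and $\chi=1$. As $\lambda+A>0$, spending the whole radius on $v$ is optimal up to $\mathcal O(\rho^3)$. Thus

$$U((u',0),y)=\tfrac32\rho^2\|u'-u^\circ\|^2+\text{const}+\mathcal O(\rho^3).$$

Lemma B.1 gives $\|\hat u-u^\circ\|\le C\sqrt\rho\le\alpha$ for small $\rho_0$. In particular $\|u\|\le\frac74$.

For $\|y'-u\|\le\frac18$, all perturbations of $y'$ also lie where $\Theta=0$. Since $|Q|\le\lambda v^2/2$, (12) gives

$$\Big|V(x,y')-\tfrac{\rho^2}2\big(\|y'-u\|+\eta\big)^2-\text{const}\Big|\le\tfrac12\alpha^2\rho^2.$$

Lemma B.1 now gives $\|\hat y-u\|\le2\alpha$. Altogether, $\frac43\|y-F(y)\|=\|y-u^\circ\|\le5\alpha\le\delta$. □

*Proof of Theorem 3.2.* Exchanging the players if necessary, assume $r=\rho\ge\eta$. Put

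$$m=\min\big\{M\rho/\mu,\ \sqrt{L/\mu}\big\},\qquad\text{so that}\qquad\Lambda=\mu\rho^2m^2.$$

Let $n=\lfloor(d-1)/3\rfloor$, and draw $F$ from Lemma B.2.

If $f\in\mathcal F(L',\mu',M')$, then $af(\cdot/b)\in\mathcal F(aL'/b^2,a\mu'/b^2,aM'/b^3)$. When the radii are multiplied by $b$, best responses are multiplied by $b$ and regrets by $a$. Take $C_1\ge1$ and $\rho_0\le1$ in Lemma D.1, and set $m_0=C_1/\rho_0$.

**Case $m\le m_0$.** Use $f_F$ from Theorem 4.1 with $\tau=c_2\min\{m,1\}$, and rescale with $b=\rho$ and $a=\frac43\mu\rho^2$. The result lies in $\mathcal F(3\mu,\mu,\frac43C\tau\mu/\rho)$. This class is contained in $\mathcal F(L,\mu,M)$ for a small absolute $c_2$.

Derivatives at $(x,y)$ and the function $f_F(x,\cdot)$ depend on $F$ only near $\zeta(v)$. By part I of Theorem 4.1, $\hat x(y)$ depends on $F$ only through $F(W(y))$. So each query costs at most one local query. By part III with $\alpha=\delta/2$, regret at most $\mu\rho^2\delta^2\tau^2/8$ yields a $\delta$-approximate fixed point. This threshold is at least $c\Lambda$, because $\tau\ge c_2m/m_0$.

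**Case $m>m_0$.** Use Lemma D.1 with radii $\varrho=C_1/m\le\rho_0$ and $\varrho\eta/\rho$. Rescale with $b=\rho/\varrho$ and $a=\mu b^2/\varrho^2$. The modulus of strong convexity–concavity becomes $\mu$. The two Lipschitz constants become

$$\frac{C_1\mu}{\varrho^2}=\frac{\mu m^2}{C_1}\le L,\qquad\frac{C_1\mu}{\varrho\rho}=\frac{\mu m}\rho\le M.$$

Regret at most $ac_1\varrho^2=c_1\Lambda/C_1^2$ yields a $\delta$-approximate fixed point.

In both cases, Lemma B.2 completes the proof. □

### D.3 Proof of Corollary 3.3

*Proof.* Assume $r=\rho$. If $Mr\ge\mu$, then $\Lambda_0\le2\Lambda$ and Theorem 3.2 applies. Otherwise $\Lambda_0\le2Mr^3$. This term is a single-level effect, and follows from the standard device of hiding a bump in a random direction.

Take radius 1, a uniform unit vector $\theta\in\mathbb R^{d-1}$, a scalar $y$, and

$$f(x,y)=\tfrac12\|x\|^2+\tau\chi(12(x-\theta))-\tfrac12y^2.$$

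For small $\tau\le\frac1{10}$, this lies in $\mathcal F(9/4,3/4,C\tau)$. Write $\varphi=U(\cdot,0)$ and $t=2\tau/3$. A perturbation $\epsilon$ of $-t\theta$ reaches the bump only if $\langle\epsilon,\theta\rangle\ge\frac12$. Hence

$$\varphi(-t\theta)\le\tfrac12+\tfrac12t^2+\max\{t,\tau-t/2\}<\tfrac12+0.7\tau.$$

Run the algorithm on the game without the bump. A query meets the support of the bump only if $\|x\|\le\frac43$ and $\langle x,\theta\rangle\ge\frac23$. So, except with probability $e^{-cd}$, the true run is identical and its output satisfies $|\langle x,\theta\rangle|\le\|x\|/10$.

If $\|x\|\ge\tau$, then $\varphi(x)\ge\frac12+\tau$. Otherwise $\varphi(x)\ge f(x+\theta,0)\ge\frac12+0.9\tau$. The regret therefore exceeds $\tau/5$. Taking $\tau=c_2M\rho/\mu$ and rescaling as in the first case above gives regret at least $cMr^3$. □

## E PROOFS OMITTED FROM SECTION 4

### E.1 Proof of Theorem 4.1

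*Proof.* The first three terms of (5) form a 1-strongly convex–concave quadratic whose Hessian has norm 2. The remaining terms have second and third derivatives bounded by $C\tau$, where $C$ depends only on $B$, and they vanish for $\|v\|\le\frac14$. Choose $\tau_0\le\frac18$ with $C\tau_0\le\frac14$. Then $f_F\in\mathcal F(9/4,3/4,C\tau)$ and $\nabla f_F(0)=0$.

**To establish part I.** Fix $y$, and write $s=u+y$, $\widetilde W=\sigma(2y)/\tau$ and $W=W(y)$. Since $f_F$ is even in $v$, the best response has $v=0$. For $\|s\|\le3$, completing squares shows that $f_F$ equals, up to a function of $y$,

$$H(s,v)=\tfrac12\|s-\tau G(v)\|^2+\|v\|^2-B^2\tau^2\big(\|Z(v)-\widetilde W\|^2-\|W-\widetilde W\|^2\big).$$

Because $\|Z(v)\|\le1$ and $W$ is the projection of $\widetilde W$ onto the unit ball, the last bracket is at least $\|Z(v)-W\|^2$. It is zero when $Z(v)=W$. Put

$$\varphi(s)=\max_{\|e\|^2+\|v\|^2\le1}H(s+e,v),\qquad s^*=\tau F(W).$$

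We first show that $\varphi(s^*)\le1$. If $\|v\|\ge\frac12$, then $Z(v)=\zeta(v)$ and $G(v)=F(\zeta(v))$. Using $\frac12\|a+e\|^2\le\|a\|^2+\|e\|^2$ and the Lipschitz bound on $F$,

$$H(s^*+e,v)\le\|e\|^2+\|v\|^2+\tau^2\|F(W)-F(\zeta(v))\|^2-B^2\tau^2\|\zeta(v)-W\|^2\le1.$$

If $\|v\|<\frac12$, then

$$H(s^*+e,v)\le\tfrac12(2\tau+\|e\|)^2+\|v\|^2\le\tfrac58+2\tau+2\tau^2\le1.$$

Next let $\|e\|\le\frac12$. Choose $v$ with $\|v\|^2=1-\|e\|^2$ and $\zeta(v)=W$. Perturbing the point $(s^*+e,0)$ by $(e,v)$ gives

$$\varphi(s^*+e)\ge H(s^*+2e,v)=1+\|e\|^2.$$

Thus $s^*$ is a local minimizer, and by convexity it is the global one. This proves part I.

**To establish parts II and III.** If $\|v\|\le\frac14$, then $-f_F(x,y)=\frac12\|y-u\|^2$ up to a function of $x$. Hence $\hat y(x)=u$ for every $\eta$.

Suppose $\operatorname{Reg}(x,y)\le\frac38\alpha^2\tau^2$. By Lemma B.1, both players are within $\alpha\tau$ of their best responses. In particular $\|v\|\le\frac14$, so

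$$\|y-u\|\le\alpha\tau,\qquad\|u+y-\tau F(W)\|\le\alpha\tau.$$

Therefore $\|2y/\tau-F(W)\|\le2\alpha$. This gives $\|2y\|\le3\tau$, so $\sigma(2y)=2y$. Projection onto the unit ball is nonexpansive and fixes $F(W)$, which proves III.

For $\alpha=0$ we obtain $v=0$, $u=y$ and $2y/\tau=W=F(W)$. Conversely, at any such point both players best-respond, by part I and $\hat y(x)=u$. This proves II. □

### E.2 Proof of Theorem 4.2

*Proof.* Chen et al. (2009) show that finding a Nash equilibrium of a bimatrix game with payoffs in $[0,1]$, to a suitable inverse-polynomial additive accuracy, is PPAD-hard.

**Symmetrization.** We use the classical reduction to symmetric games. Rescale the payoff matrices $A_1,A_2$ to have entries in $[\frac12,1]$, and put

$$P=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix}\in[0,1]^{n\times n}.$$

Suppose $p\in\Delta$ satisfies

$$\langle Pp,q-p\rangle\le\beta\le\tfrac1{20}\qquad\text{for all }q\in\Delta.\tag{13}$$

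Let $m_1,m_2$ be the masses of the two blocks of $p$. Some coordinate of $Pp$ is at least $\frac14$, while $\langle Pp,p\rangle\le2m_1m_2$. Hence $m_1m_2\ge\frac1{10}$. Changing one block at a time in (13) shows that the normalized blocks form a $10\beta$-Nash equilibrium. So it suffices to obtain (13) for a prescribed inverse-polynomial $\beta$.

**The game.** Let $\alpha=\beta/(12n)$ and $\tau=\alpha/(C_2n)$, where $C_2\ge1000$ is a large absolute integer. For $x=(u,v)\in\mathbb R^{2n}$ and $y\in\mathbb R^n$, define

$$f(x,y)=\tfrac12\|u+y\|^2-\|y\|^2+\|v\|^2+\tau\sum_{i=1}^nv_i^2\ell_i,\qquad\ell=4(y+Py)-(u+y).$$

Since $\|\ell\|\le8n\|w\|$, the third derivative has norm at most $48n\tau$. On $\{\|w\|\le3\}$, the Hessian of the cubic term has norm at most $144n\tau\le\frac14$. The stated assumptions therefore hold on this ball, which contains all perturbed points in (1).

Put $a=\tau\rho^2$, and suppose $\operatorname{Reg}(x,y)\le\frac38\alpha^2a^2$. This tolerance is $\rho^4/\operatorname{poly}(n)$. By Lemma B.1, both players are within $\alpha a$ of their best responses.

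**Localization.** By evenness, $\hat x(y)=(\hat s-y,0)$ for some $\hat s$. Comparison with the strategy $(-y,0)$, where $\nabla_xf=0$, gives $\frac12\|\hat s\|^2\le\frac98\rho^2$. So $\|\hat x(y)\|\le\frac74$ and the best response is interior. Lemma 2.4 then gives $\|\hat s\|\le32na$. Hence $\|u+y\|\le33na$ and $\|v\|\le\alpha a$.

Up to a function of $x$, we have $-f(x,y')=\frac12\|y'-u-g\|^2$, where $g$ depends only on $v$ and $\|g\|\le7n\tau\|v\|^2\le\alpha a$. Thus $\hat y(x)$ is the projection of $u+g$ onto the unit ball. As $-y$ lies in that ball,

$$\|2y\|\le\|y-\hat y(x)\|+\|u+g+y\|\le35na.$$

It follows that $\|u+g\|<1$, so $\hat y(x)=u+g$ and

$$\|y-u\|\le2\alpha a.\tag{14}$$

**The first player's response.** Consider a strategy $(s-y,0)$ with $\|s\|\le2a$, and evaluate $\ell$ there. Then $|\ell_i|\le Cn^2a$. Let $e$ be the perturbation of $u$. Since $\tau|\ell_i-e_i|\le\frac14$, each $v_i^2$ has a positive coefficient, and it is optimal to spend the remaining radius on one coordinate of $v$. Writing $\mathbf e_i$ for the basis vectors, $U+\|y\|^2$ is therefore the maximum, over $i$ and $\|e\|\le\rho$, of

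$$\begin{aligned}&\tfrac12\|s+e\|^2+(\rho^2-\|e\|^2)\big(1+\tau(\ell_i-e_i)\big)\\&\quad=\rho^2+\tfrac12\|s\|^2+a\ell_i+\langle s-a\mathbf e_i,e\rangle-\tfrac12\|e\|^2-\tau(\ell_i-e_i)\|e\|^2.\end{aligned}$$

Comparison with $e=0$ shows that a maximizing $e$ has norm at most $4\|s-a\mathbf e_i\|\le12a$. On that range, the last term is $\mathcal O(n^2\tau^2a^2)$. Without the last term, the maximizer is the feasible point $e=s-a\mathbf e_i$. With $S=s/a$, $W=2y/a$ and $b=W+PW$, we conclude that

$$U((s-y,0),y)=\text{const}+a^2\Big(\|S\|^2+2\max_i(b_i-S_i)+\mathcal O(n^2\tau^2)\Big).$$

The function $\|S\|^2+2\max_i(b_i-S_i)$ is 2-strongly convex. Its optimality condition says that $S$ is a probability vector supported on the largest coordinates of $b-S$. Its minimizer is therefore $p:=\Pi_\Delta(W+PW)$. Applying Lemma B.1 on $\|S-p\|\le1$ gives $\|\hat s/a-p\|\le Cn\tau\le\alpha$ for large $C_2$. Together with (14),

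$$\|W-p\|\le\frac{\|y-u\|+\|u+y-\hat s\|}a+\alpha\le4\alpha.$$

**Decoding.** The projection inequality gives $\langle W+PW-p,q-p\rangle\le0$ for all $q\in\Delta$. Hence

$$\langle Pp,q-p\rangle\le\langle(I+P)(p-W),q-p\rangle\le4\sqrt2(1+n)\alpha\le\beta.$$

This is (13). The polynomial $f$ is computable from $P$, and the vector $p$ from $y$, in polynomial time. □
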